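\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}
\newtheorem{coro}{Corollary}
\newtheorem{exm}{Example}
\newtheorem{rmk}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{Observation Complexity of Inverse Optimal Transport\\ with Sparse Bregman Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many transport plans are needed to recover an $n\times n$ cost matrix when the Bregman regularizer produces sparse plans and the observer chooses the marginals. For costs in $[0,1]$ and quadratic regularization with fixed strength $\gamma>2$, the worst-case number is $\Theta(n^{3/2})$. A simple adaptive algorithm attains it. The matching lower bound holds for metric costs, even if the marginals are chosen with knowledge of the cost. For the regularizer $x^p/p$ the order is $n^{2-1/p}$. We also obtain the sharp dependence on $\gamma$ and bounds for general regularizers. If the marginals must be fixed in advance, the order for general costs rises to $n^{\min\{p,2\}}$, up to one logarithmic factor.
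\end{abstract}

\section{Introduction}

Optimal transport (OT) describes how mass moves between two distributions under a given cost \cite{PC}. For probability vectors $\mu,\nu\in\R^n_+$, let $\mathcal U(\mu,\nu)$ be the set of nonnegative matrices with row sums $\mu$ and column sums $\nu$. Given a strictly convex function $\phi$ and $\gamma>0$, Bregman-regularized OT \cite{DPR} assigns to a cost matrix $C$ the plan
\begin{equation}\label{eq:forward}
\F_{\mu,\nu}(C):=\argmin_{X\in\mathcal U(\mu,\nu)}\ \langle C,X\rangle+\gamma\sum_{i,j}\phi(X_{ij}).
\end{equation}
When $\phi'_0:=\lim_{x\to0^+}\phi'(x)$ is finite, as for $\phi(x)=x^2/2$, the plan may have zero entries. This sparsity is a main reason to use such regularizers \cite{BSR,LMM}.

Inverse optimal transport (IOT) recovers $C$ from observed plans \cite{SW,LYZZ,Ma}. For the entropy, one positive plan determines $C$ up to row and column shifts \cite{CWS}. Bao, Li and Yang \cite[Proposition 2]{BLY} extend this to regularizers with $\phi'_0=-\infty$, and they show that it fails when $\phi'_0$ is finite. They then ask whether several sparse plans suffice once their supports cover every entry, and answer with a $2\times2$ counterexample \cite[Example 2]{BLY}. Bao, Li and Sun \cite{BLS} develop IOT with multiple observations for the entropy, where all plans are positive and the extra observations serve to reduce noise. For unregularized OT, Gonz\'alez-Sanz, Groppe and Munk \cite{GGM} give criteria for a given list of observations to identify the cost. In particular, covering every entry is necessary and sufficient if the dual potentials are also observed, and $n$ plans can achieve such a cover. In the continuous setting, Peyr\'e, Poon and Tron \cite{PPT} give conditions under which one plan identifies a bilinear cost up to scale.

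The counterexample in \cite{BLY} suggests a quantitative question which, to our knowledge, has not been considered: \emph{if covering the entries is not enough, how many sparse plans does it take to determine the cost?} We let the observer prescribe the marginals and see the resulting plans exactly. Our contributions are the following.
\begin{itemize}
\item[1.] \textbf{An Adaptive Algorithm:} For $\phi(x)=x^p/p$ with $p>1$ and any fixed $\gamma$, we show that $O(n^{2-1/p})$ plans determine every cost with entries in $[0,1]$ up to $O(n)$ parameters. If $\gamma>2^{p-1}$, only the row and column shifts remain (Theorem~\ref{thm:upper}).
\item[2.] \textbf{A Matching Lower Bound:} We construct a metric on $n$ points for which any $cn^{2-1/p}$ plans, with $c=c(p,\gamma)>0$, leave $n^2/10$ distances free to vary (Theorem~\ref{thm:lower}). Both theorems apply to general $\phi$. For power regularizers we obtain the sharp order jointly in $n$ and $\gamma$ (Corollary~\ref{cor:power}).
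\item[3.] \textbf{The Value of Adaptivity:} Marginals fixed in advance require $n^{\min\{p,2\}}$ plans, up to a factor $\log n$ (Theorem~\ref{thm:fixed}). Adaptivity therefore saves a power of $n$ for every $p>1$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Regularizer & Adaptive marginals & Marginals fixed in advance\\
\hline
$\phi'_0=-\infty$ \cite{CWS,BLY} & $1$ & $1$\\
$x^p/p$, $1<p<2$ & $\Theta(n^{2-1/p})$ & $\Omega(n^p/\log n)$ and $O(n^p)$\\
$x^2/2$ & $\Theta(n^{3/2})$ & $\Omega(n^2/\log n)$ and $O(n^2)$\\
$x^p/p$, $p>2$ & $\Theta(n^{2-1/p})$ & $\Omega(n^2/\log n)$ and $O(n^2)$\\
\hline
\end{tabular}
\caption{Worst-case number of plans needed to identify a cost in $[0,1]^{n\times n}$, for fixed $\gamma>2^p$.}
\end{table}

Section~\ref{sec:notation} defines the observation model, and Section~\ref{sec:forward} describes what one sparse plan reveals. Section~\ref{sec:adaptive} treats adaptive marginals and Section~\ref{sec:fixed} treats fixed ones. Section~\ref{sec:conclusion} lists what remains open.

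\section{Notations and Preliminaries}\label{sec:notation}

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $(a\oplus b)_{ij}=a_i+b_j$, and $C\sim C'$ if $C'-C=a\oplus b$ for some $a,b\in\R^n$. Equivalent costs have the same plans. As in \cite{BLY}, $S_h$ is the set of nonnegative symmetric matrices with zero diagonal. Its subset $\operatorname{MC}$ consists of those satisfying the triangle inequality, and its subset $\operatorname{ED}$ of the squared Euclidean distance matrices. On $S_h$ the relation $\sim$ is equality. Only $C/\gamma$ matters in \eqref{eq:forward}, so we normalize costs to lie in $\B:=[0,1]^{n\times n}$. The following assumption is in force throughout.

\begin{asmp}\label{asmp}
The function $\phi$ is strictly convex and continuously differentiable on $[0,1]$.
\end{asmp}

Define
\[
g(x):=\phi'(x)-\phi'(0),\qquad w_m:=\gamma\,g(1/m)\quad\text{for real }m\ge1.
\]
The numbers $w_m$ are positive and decrease continuously to $0$. For $\phi(x)=x^p/p$ we have $w_m=\gamma m^{1-p}$.

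A \emph{design} is a finite list of pairs $(\mu,\nu)$, in which zero entries are allowed. It \emph{identifies} $C$ in a class $\mathcal C$ if every $C'\in\mathcal C$ with $\F_{\mu,\nu}(C')=\F_{\mu,\nu}(C)$ for all listed pairs satisfies $C'\sim C$. We consider three worst-case numbers of observations.
\begin{itemize}
\item $K_{\rm fix}(\mathcal C)$ is the least length of one design that identifies every $C\in\mathcal C$.
\item $K_{\rm ad}(\mathcal C)$ is the least number of plans that suffices for every $C\in\mathcal C$ when each pair of marginals may depend on the plans already seen.
\item $K_{\rm cert}(\mathcal C)$ is the least $K$ such that each $C\in\mathcal C$ is identified by some design of length at most $K$, which may depend on $C$ itself.
\end{itemize}
All three are monotone in $\mathcal C$, and $K_{\rm cert}\le K_{\rm ad}\le K_{\rm fix}$.

We regard a set $G\subseteq[n]^2$ of \emph{cells} as a bipartite graph on the $n$ rows and $n$ columns. Its cycle rank is $\beta(G):=|G|-2n+\#\{\text{components}\}$. The space
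\[
U_G:=\{(a\oplus b)|_G:\ a,b\in\R^n\}\subseteq\R^G
\]
has codimension $\beta(G)$, because the kernel of $(a,b)\mapsto(a\oplus b)|_G$ has one dimension per component.

We use Hoeffding's inequality \cite{Hoeffding}: a sum of independent variables with values in intervals of lengths $c_k$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_k c_k^2)$.

\section{Sparse Bregman Regularized Optimal Transport}\label{sec:forward}

The optimality conditions are standard; compare \cite[Lemma 1]{BLY}. The Appendix gives a proof that allows zero marginals.

\begin{lem}[Optimality Conditions]\label{lem:kkt}
A matrix $X\in\mathcal U(\mu,\nu)$ equals $\F_{\mu,\nu}(C)$ if and only if there are potentials $u,v\in\R^n$ such that
\begin{equation}\label{eq:kkt}
\gamma g(X_{ij})=(\sigma_{ij})_+\quad\text{for all }i,j,\qquad\text{where }\sigma:=u\oplus v-C .
\end{equation}
Moreover, $X$ is continuous in $C$, and $X_{ij}$ is nonincreasing in $C_{ij}$.
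\end{lem}

We call $\sigma_{ij}$ the \emph{slack} of a cell and $G:=\{(i,j):\sigma_{ij}\ge0\}$ the \emph{tight graph}. Both depend on the chosen potentials. The next lemma shows that, locally, a plan constrains the cost only along the cycles of $G$. It is the regularized counterpart of the description by optimal faces in \cite{GGM}.

\begin{lem}[Invisible Perturbations]\label{lem:invisible}
We have $\F_{\mu,\nu}(C+D)=\F_{\mu,\nu}(C)$ for all sufficiently small $D$ with $D|_G\in U_G$. This includes all small $D$ that vanish on every cell lying on a cycle of $G$.
\end{lem}
\begin{proof}
Choose $a,b$ depending linearly on $D$ with $D=a\oplus b$ on $G$. For the cost $C+D$, the potentials $u+a,v+b$ give the same slacks on $G$. The other slacks stay negative when $D$ is small, so \eqref{eq:kkt} still holds.

If $(i,j)\in G$ lies on no cycle, delete it and consider the component of row $i$. Put $a=1$ on its rows, $b=-1$ on its columns, and zero elsewhere. Then $(a\oplus b)|_G$ is the indicator of $(i,j)$, which gives the second claim.
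\end{proof}

Positive information comes from comparing two rows. Fix $i\ne1$ and put
\[
d_j:=C_{ij}-C_{1j},\qquad y_j:=\gamma g(X_{ij})-\gamma g(X_{1j}).
\]
The $y_j$ are observed, and $d_j\in[-1,1]$ for $C\in\B$. Knowing all differences $d_j-d_{j'}$ for all $i\neq1$ is the same as knowing $C$ modulo $\sim$. Call column $j$ \emph{split} if $X_{1j}>0$ and $X_{ij}>0$.

\begin{lem}[Two Rows]\label{lem:two}
Let $\theta=u_i-u_1$ and suppose $\omega_j:=X_{1j}+X_{ij}>0$. Then $y_j$ is the projection of $\theta-d_j$ onto $[-\gamma g(\omega_j),\gamma g(\omega_j)]$. Column $j$ is split if and only if $|\theta-d_j|<\gamma g(\omega_j)$. If $j$ and $j'$ are both split, then
\begin{equation}\label{eq:read}
d_{j'}-d_j=y_j-y_{j'} .
\end{equation}
\end{lem}
\begin{proof}
We have $\sigma_{ij}-\sigma_{1j}=\theta-d_j$. If $j$ is split, \eqref{eq:kkt} gives $y_j=\theta-d_j$, and $|y_j|<\gamma g(\omega_j)$. If $X_{1j}=0$, then $\sigma_{1j}\le0$, so $y_j=\gamma g(\omega_j)=\sigma_{ij}\le\theta-d_j$. The case $X_{ij}=0$ is symmetric.
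\end{proof}

\section{Identification with Adaptively Chosen Marginals}\label{sec:adaptive}

Lemma~\ref{lem:two} indicates the scale of the problem. Columns of mass $1/m$ are split together only if their values $d_j$ lie in a window of width $2w_m$. If the $d_j$ are evenly spread, such a window holds about $nw_m$ of them. This suggests that one plan can measure about $m$ differences, where $m=nw_m$. We show that this rate can be attained without knowing the cost. We then show that, in the worst case, plans on many rows do no better.

\subsection{An Adaptive Algorithm}

Fix $i\ne1$. To \emph{probe} a nonempty set $J\subseteq[n]$ means to observe the plan with $\mu=(e_1+e_i)/2$ and $\nu$ uniform on $J$. The outcome partitions $J$ into
\[
J_-:=\{j\in J:X_{1j}=0\},\qquad J_0:=\{j\in J: j\text{ is split}\},\qquad J_+:=\{j\in J:X_{ij}=0\}.
\]
Algorithm~\ref{alg} applies the recursion of quicksort \cite{Hoare} to these partitions.

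\begin{algorithm}[h]
\caption{Adaptive Recovery of the Cost}\label{alg}
\begin{algorithmic}[1]
\FOR{$i=2,\dots,n$}
\STATE Start with a list consisting of the single unfinished set $[n]$.
\WHILE{the list contains an unfinished set $J$}
\STATE Probe $J$ and replace it by $J_-,J_0,J_+$, in this order, omitting empty sets.
\STATE Mark $J_0$ as finished, sort it by decreasing $y_j$, and record its differences by \eqref{eq:read}.
\ENDWHILE
\STATE For each two consecutive sets, probe the pair formed by the last column of the first and the first column of the second. If both are split, record their difference by \eqref{eq:read}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $C\in\B$. For every $m\in[1,n]$, Algorithm~\ref{alg} observes at most
\[
\frac{8n^2}{m}+\frac{4n}{w_m}
\]
plans. The costs that reproduce these plans lie in an affine subspace of $\R^{n\times n}/\!\sim$ of dimension at most $(n-1)\lfloor1/w_2\rfloor$. In particular, $C$ is identified if $w_2>1$.
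\end{thm}
\begin{proof}
Consider a probe of $J$. By Lemma~\ref{lem:two},
\begin{equation}\label{eq:partition}
d_j\le\theta-w_{|J|}\ \text{ on }J_-,\qquad |d_j-\theta|<w_{|J|}\ \text{ on }J_0,\qquad d_j\ge\theta+w_{|J|}\ \text{ on }J_+ .
\end{equation}
Each row has mass $1/2$, so $|J_\pm|\le|J|/2$. Hence the loop terminates, and the final list is sorted by $d_j$.

The numbers $X_{ij}-X_{1j}$, $j\in J$, sum to zero and have the same signs as $\theta-d_j$. Thus $\min_Jd\le\theta\le\max_Jd$. Writing $\osc J=\max_Jd-\min_Jd$, we deduce from \eqref{eq:partition} that
\begin{equation}\label{eq:osc}
\sum_{J'\in\{J_-,J_+\},\ J'\ne\emptyset}\bigl(\osc J'+w_{|J|}\bigr)\le\osc J .
\end{equation}
Let $P(J)$ count the probes of $J$ and its descendants. If $|J|\le m$, then $w_{|J|}\ge w_m$, and induction with \eqref{eq:osc} gives $P(J)\le1+\osc J/w_m$. For all $J$ we claim that
\[
P(J)\le\max\{1,\ 4|J|/m-1\}+\osc J/w_m .
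\]
Only $|J|>m$ remains to be checked. In that case the first term for each child is at most $2|J|/m-1$, and the oscillations of the children sum to at most $\osc J$. The claim follows by induction. Therefore $P([n])\le4n/m+2/w_m$. There are at most $P([n])$ finished sets, so the pair probes at most double the count. Summing over $i$ proves the first assertion.

In a probe of $\{j,j'\}$ the marginals force $X_{ij}=X_{1j'}$ and $X_{1j}=X_{ij'}$. Either both columns are split, or \eqref{eq:partition} gives $|d_j-d_{j'}|\ge2w_2$. The gaps between consecutive values $d_j$ sum to at most $2$, so at most $\lfloor1/w_2\rfloor$ of them go unrecorded for each $i$. With the final orderings fixed, the $(n-1)^2$ consecutive differences are linear coordinates on $\R^{n\times n}/\!\sim$. By \eqref{eq:read}, any cost with the same plans has the same recorded coordinates.
\end{proof}

\begin{rmk}
Zero marginals are not essential. Mix both marginals of each probe with the uniform distribution, with weight $\epsilon$. As $\epsilon\to0$, uniformly in $C$, we have $\omega_j\to1/|J|$ on $J$, and both row sums over $J$ tend to $1/2$. For small $\epsilon$, the bound $|J_\pm|\le|J|/2$ persists by integrality. By Lemma~\ref{lem:two}, the inequalities for $\theta$ and the $d_j$ hold up to $o(1)$, so \eqref{eq:osc} holds with $w_{|J|}/2$. Theorem~\ref{thm:upper} thus remains true with twice the number of plans.
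\end{rmk}

For small $\gamma$, a residual ambiguity of dimension proportional to $n$ cannot be avoided.

\begin{exm}
Let $n\ge3$ and $2w_1<\alpha<1$, and let $C$ be the metric with all distances equal to $\alpha$. If a diagonal cell $(j,j)$ lay on a cycle of a tight graph, there would be tight cells $(i,j)$ and $(j,k)$ with $i,k\ne j$. Then
\[
\sigma_{ik}+\sigma_{jj}=\sigma_{ij}+\sigma_{jk}+2\alpha-C_{ik}\ge\alpha ,
\]
which is impossible because every slack is at most $w_1$. By Lemma~\ref{lem:invisible}, any given design fails to distinguish $C$ from the metrics $C-2\operatorname{diag}(a)+a\oplus a$ with $a\in\R^n$ small.
\end{exm}

\subsection{A Matching Lower Bound for Metric Costs}

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that, for each $n\ge n_0$, some $C^*\in\operatorname{MC}\cap\B$ has the following property. Let $\phi$ satisfy Assumption~\ref{asmp}, and let $\gamma>0$ and $m\ge1$ satisfy $w_m<1/5$. For every design of length at most
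\[
\frac{c\,n^2}{m+nw_m+\log^4n},
\]
there are at least $n^2/10$ distances $C^*_{ij}=C^*_{ji}$ that can be varied independently in small intervals without leaving $\operatorname{MC}\cap\B$ and without changing any observed plan.
\end{thm}

The construction is random. Let $Y$ be symmetric with zero diagonal and independent entries above the diagonal. Each of these is $0$ with probability $1/2$ and is otherwise uniform on $[1,2]$. Call a cell \emph{expensive} if $Y_{ij}\ne0$, and set
\begin{equation}\label{eq:hard}
C^*:=\tfrac12(\mathbf 1\mathbf 1^\top-\mathrm{Id})+\ell\,Y,\qquad \ell=\tfrac15 .
\end{equation}
We will show that a tight graph has few expensive cells on its cycles, for all potentials at once. The main step is to reduce this count to the largest $O(\log n)$ potentials on each side, over which a union bound is affordable. Lemma~\ref{lem:random} contains the probabilistic estimates, and Lemma~\ref{lem:cycles} contains the reduction.

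Put $s=\lceil48\log n\rceil$. A \emph{frame} consists of two lists $(i_1,\dots,i_s)$ and $(k_1,\dots,k_s)$, each of distinct indices, and two arrays $t,t'\in\R^{s\times s}$. For $0\le r\le s$, let
\[
Q_r:=\{j\in[n]:\text{ at least $3r/4$ of }Y_{i_1j},\dots,Y_{i_rj}\text{ are nonzero}\},
\]
and define $Q'_r$ in the same way from the second list. Note that $Q_0=[n]$. For $j$ outside both lists, put
\[
\rho_j:=1+\max\{r<s:\ j\in Q_r\cup Q'_r\}.
\]
Such an index $j$ is \emph{$\epsilon$-tied} if there are $1\le r,r'\le\rho_j$ with $Y_{i_rj}\ne0$ and
\begin{equation}\label{eq:tie}
\bigl(r\ne r'\ \text{ and }\ |Y_{i_rj}-Y_{i_{r'}j}-t_{rr'}|\le\epsilon\bigr)\qquad\text{or}\qquad|Y_{i_rj}+Y_{k_{r'}j}-t'_{rr'}|\le\epsilon .
\end{equation}
Implied constants in the next two lemmas are absolute.

\begin{lem}[Properties of the Random Cost]\label{lem:random}
With probability tending to one, the following hold.
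\begin{enumerate}
\item[(a)] At least $n^2/5$ cells above the diagonal are expensive.
\item[(b)] If $|I|,|J|\ge s$, fewer than $\frac34|I||J|$ cells of $I\times J$ are expensive.
\item[(c)] For every frame and every $\epsilon\in(0,2]$, we have $\sum_{j\ \epsilon\text{-tied}}\rho_j=O(n\epsilon+\log^4n)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the law of large numbers. For (b), averaging reduces the claim to $|I|=|J|=s$. The number of expensive cells is then a weighted sum of independent Bernoulli variables. The weights are at most $2$ and total at most $s^2$, and the mean is at most $s^2/2$. By Hoeffding's inequality, the count reaches $3s^2/4$ with probability at most $e^{-s^2/16}$. Summing over $I,J$ gives $n^{2s}e^{-s^2/16}\le n^{-s}$.

For (c), first fix a frame and $\epsilon>0$. For $j$ outside the lists, let $Z_j=\rho_j$ if $j$ is $\epsilon$-tied, and $Z_j=0$ otherwise. These variables lie in $[0,s]$. They are independent, since $Z_j$ involves only entries joining $j$ to the lists. Hoeffding's inequality gives $\mathbb P(\rho_j=r+1)\le2e^{-r/8}$.

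Condition on which cells are expensive, which determines $\rho_j$. There are at most $2\rho_j^2$ inequalities in \eqref{eq:tie}. Each involves the uniform variable $Y_{i_rj}$ with coefficient $1$ or $2$, so each has conditional probability at most $2\epsilon$. Hence
\[
\E Z_j\le4\epsilon\,\E\rho_j^3\le A\epsilon,\qquad A:=8\sum_{r\ge0}(r+1)^3e^{-r/8}.
\]
Since $e^x\le1+2x$ on $[0,1]$, we have $\E e^{Z_j/s}\le e^{2A\epsilon/s}$. Markov's inequality yields
\begin{equation}\label{eq:tail}
\mathbb P\Bigl(\sum_jZ_j>2An\epsilon+s\lambda\Bigr)\le e^{-\lambda}.
\end{equation}
Now restrict the entries of $t,t'$ to multiples of $1/n$ in $[-4,4]$, and $\epsilon$ to multiples of $1/n$ in $(0,3]$. Together with the lists, there are at most $3n\cdot n^{2s}(8n+1)^{2s^2}=e^{O(\log^3n)}$ choices. A union bound in \eqref{eq:tail}, with $\lambda$ a large multiple of $\log^3n$, proves (c) for all of them.

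For an arbitrary frame, project the entries of $t,t'$ onto $[-4,4]$. This preserves every tie, because the sums and differences of entries of $Y$ lie in that interval. Then round them to the grid, and replace $\epsilon$ by a grid point in $[\epsilon+1/n,\epsilon+2/n]$. Again every tie is preserved, and (c) follows.
\end{proof}

\begin{lem}[Few Expensive Cells Lie on Cycles]\label{lem:cycles}
Suppose $Y$ satisfies (b) and (c). Let $u,v\in\R^n$, $\kappa\ge0$ and $0<\delta<1$, and put
\[
\sigma:=u\oplus v-Y+\kappa\,\mathrm{Id},\qquad G:=\{\sigma_{ij}\ge0\},\qquad h:=\#\{\sigma_{ij}>\delta\}.
\]
Then the number of expensive cells lying on cycles of $G$ is $O(h+n\delta+\log^4n)$.
\end{lem}
\begin{proof}
Call a cell \emph{heavy} if its slack exceeds $\delta$. It suffices to bound the set $T$ of expensive cells that lie on cycles and are not heavy. Their slacks belong to $[0,\delta]$.

Order the rows $i_1,\dots,i_n$ by decreasing $u$ and the columns $k_1,\dots,k_n$ by decreasing $v$. Use the frame formed by the first $s$ indices of each ordering, with
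\[
t_{rr'}=u_{i_r}-u_{i_{r'}},\qquad t'_{rr'}=u_{i_r}+v_{k_{r'}}-\kappa .
\]
Extend the definition of $Q_r$ to all $r\le n$. By (b), $|Q_r|<s$ for $r\ge s$, and $|Q'_s|<s$. If $(i_r,k_q)\in T$, then $u_{i_r}+v_{k_q}\ge1$. Consequently,
\begin{equation}\label{eq:corner}
\text{every non-expensive cell $(i_{r'},k_{q'})$ with $r'\le r$ and $q'\le q$ is heavy.}
\end{equation}

\emph{Step 1: at most $4h$ cells $(i_r,j)\in T$ have $j\notin Q_r$.} In a given column $j$, take the largest such $r$. The column contains at most $r$ of these cells. By \eqref{eq:corner} and the definition of $Q_r$, it contains more than $r/4$ heavy cells. Now sum over the columns.

\emph{Step 2: at most $4h$ cells $(i_r,k_q)\in T$ have $k_q\in Q_r$ and $r,q>s$.} For such a cell, (b) and \eqref{eq:corner} give $h\ge rq/4\ge rs/4$. So only the first $4h/s$ rows occur, and each contributes at most $|Q_r|<s$ cells.

\emph{Step 3: the cells $(i_r,j)\in T$ with $j\in Q_r$ and $r\le s$.} Set aside the columns $j$ that belong to one of the two lists of the frame or to $Q_s\cup Q'_s$. They contain at most $4s^2$ of these cells. Consider any other column $j$ containing at least one of them. Each such cell has $r<\rho_j$, so there are at most $\rho_j$ of them in the column. We distinguish three cases.

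\emph{(i) The column contains two of them.} Their slacks lie in $[0,\delta]$, and
\begin{equation}\label{eq:diff}
\sigma_{i_rj}-\sigma_{i_{r'}j}=t_{rr'}-(Y_{i_rj}-Y_{i_{r'}j}).
\end{equation}
Thus $j$ is $\delta$-tied.

\emph{(ii) The column contains exactly one, and row $j$ or column $j$ has a heavy cell.} This case contributes at most $2h$ cells in total.

\emph{(iii) The column contains exactly one, say $(i_r,j)$, and neither row $j$ nor column $j$ has a heavy cell.} We show that $j$ is $2\delta$-tied. Since $j\notin Q_s$, there is a least $r_0\le s$ with $Y_{i_{r_0}j}=0$. Then $j\in Q_{r_0-1}$, so $r_0\le\rho_j$. Also $r_0\ne r$. A cycle through $(i_r,j)$ uses a second cell of column $j$.

Suppose this second cell is an off-diagonal cell $(i_{r'},j)$. If $r'>r_0$, then $\sigma_{i_{r_0}j}\ge\sigma_{i_{r'}j}\ge0$, and we replace $r'$ by $r_0$. We now have a cell $(i_{r'},j)\in G$ with $r'\le\rho_j$ and $r'\ne r$. It is not heavy, so \eqref{eq:diff} shows that $j$ is $\delta$-tied.

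Suppose instead that the second cell is $(j,j)$. The cycle continues with an off-diagonal cell $(j,k_{r'})$. Since $j\notin Q'_s$, the same replacement in row $j$ gives a cell $(j,k_{r'})\in G$ with $r'\le\rho_j$. The three slacks on the left of the identity
\[
\sigma_{i_rj}+\sigma_{jk_{r'}}-\sigma_{jj}=t'_{rr'}-(Y_{i_rj}+Y_{k_{r'}j})
\]
lie in $[0,\delta]$. Hence $j$ is $2\delta$-tied.

By (c), cases (i) and (iii) contribute $O(n\delta+\log^4n)$ cells in total.

\emph{Conclusion.} Steps 1 and 3 give the required bound for the cells of $T$ in the first $s$ rows. Since $Y$ is symmetric, exchanging $u$ and $v$ gives it for the first $s$ columns. Steps 1 and 2 bound all remaining cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $Y$ as in Lemma~\ref{lem:random} and define $C^*$ by \eqref{eq:hard}. Its off-diagonal entries lie in $[1/2,9/10]$. Thus $C^*$ and its small symmetric off-diagonal perturbations belong to $\operatorname{MC}\cap\B$.

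For each observation choose potentials $u,v$. After division by $\ell$, the slacks have the form in Lemma~\ref{lem:cycles}, with potentials $(u-\frac12\mathbf 1)/\ell$ and $v/\ell$ and with $\kappa=1/(2\ell)$. Take $\delta=w_m/\ell<1$. By \eqref{eq:kkt}, a heavy cell carries mass greater than $1/m$, so $h<m$. Each observation therefore has $O(m+nw_m/\ell+\log^4n)$ expensive cells on cycles of its tight graph.

If $c$ is small enough, the whole design has at most $n^2/10$ such cells. By (a), there remain at least $n^2/10$ pairs $\{i,j\}$ for which neither $(i,j)$ nor $(j,i)$ lies on a cycle of any of the tight graphs. Lemma~\ref{lem:invisible} applies to every small symmetric perturbation supported on these pairs.
\end{proof}

\subsection{The Sharp Number of Observations}

In both corollaries below, $\mathcal C$ is any class with $\operatorname{MC}\cap\B\subseteq\mathcal C\subseteq\B$, such as $S_h\cap\B$.

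\begin{coro}\label{cor:general}
Fix $\phi$ and $\gamma$ with $w_2>1$, and let $m_n$ be the solution of $m=nw_m$. There is an absolute constant $c'>0$ such that, for all large $n$,
\[
\frac{c'n^2}{m_n+\log^4n}\le K_{\rm cert}(\mathcal C)\le K_{\rm ad}(\mathcal C)\le\frac{12n^2}{m_n}.
\]
In particular, both numbers grow faster than $n$ and more slowly than $n^2$.
\end{coro}
\begin{proof}
The function $m/w_m$ increases continuously to infinity. So $m_n$ exists and is unique for large $n$, with $m_n\to\infty$ and $m_n/n=w_{m_n}\to0$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $m=m_n$.
\end{proof}

When $\gamma$ grows quickly with $n$, square blocks are more efficient than pairs of rows.

\begin{prop}\label{prop:blocks}
If $2\le k\le n$ is an integer with $w_{k^2}\ge2$, then $K_{\rm fix}(\B)\le\lceil(n-1)/(k-1)\rceil^2$.
\end{prop}
\begin{proof}
Take uniform marginals on a $k\times k$ block, and suppose that $X_{ij}=0$ for a cell of the block. Some row $i'$ has $X_{i'j}\ge1/k^2$. Rows $i$ and $i'$ have equal mass, so $X_{ij'}>X_{i'j'}$ for some $j'$. Then $\sigma_{ij'}>\sigma_{i'j'}$, and
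\[
\sigma_{ij}\ge\sigma_{i'j}+\sigma_{ij'}-\sigma_{i'j'}-2>w_{k^2}-2\ge0,
\]
a contradiction. Thus the plan is positive on the block. Cover $[n]^2$ by the stated number of blocks, each containing row $1$ and column $1$, and apply \eqref{eq:read}.
\end{proof}

\begin{coro}\label{cor:power}
Let $\phi(x)=x^p/p$ with $p>1$. For $n\ge n_0(p)$ and all $\gamma>2^{p-1}$,
\[
K_{\rm cert}(\mathcal C)\asymp K_{\rm ad}(\mathcal C)\asymp
\begin{cases}
n^{2-1/p}\,\gamma^{-1/p}, & \gamma\le n^{p-1},\\
1+n^2\,\gamma^{-1/(p-1)}, & \gamma>n^{p-1},
\end{cases}
\]
with constants depending only on $p$.
\end{coro}
\begin{proof}
Put $M=\max\{(\gamma n)^{1/p},\gamma^{1/(p-1)}\}$, so that the asserted order is $1+n^2/M$. If $\gamma\le n^{p-1}$, then $M=(\gamma n)^{1/p}\le n$ and $w_M=M/n$, and Theorem~\ref{thm:upper} gives the upper bound. Otherwise use Proposition~\ref{prop:blocks} with $k=\min\{n,\lfloor(\gamma/2)^{1/(2p-2)}\rfloor\}$, which is at least $2$ for large $n$.

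In both cases $w_M\le\min\{1,M/n\}$. Apply Theorem~\ref{thm:lower} with $m=6^{1/(p-1)}M$, for which $w_m=w_M/6$. Since $M\ge n^{1/p}$, the denominator there is $O_p(M)$. At least one plan is always needed, which completes the lower bound.
\end{proof}

\begin{rmk}[Euclidean Costs]\label{rmk:ed}
Recall that $\operatorname{ED}$ consists of the $C\in S_h$ with $x^\top Cx\le0$ for all $x\perp\mathbf 1$. A symmetric matrix with independent, centered, uniformly bounded entries on and above the diagonal has operator norm $O(\sqrt n)$ with probability tending to one \cite[Corollary 4.4.8]{Ver}. Apply this to $Y-\E Y$, and note that $x^\top(\E Y)x\le0$ for $x\perp\mathbf 1$. With $\ell$ a small multiple of $n^{-1/2}$, the matrix \eqref{eq:hard} then lies in the relative interior of $\operatorname{ED}\cap\B$. For quadratic regularization with fixed $\gamma>2$, the proof of Theorem~\ref{thm:lower} with $m=n^{3/4}$ gives $K_{\rm cert}(\operatorname{ED}\cap\B)=\Omega(n^{5/4})$. This does not match the upper bound $O(n^{3/2})$.
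\end{rmk}

\section{Identification with Marginals Fixed in Advance}\label{sec:fixed}

In this section $\phi(x)=x^p/p$, and implied constants depend on the fixed parameters $p>1$ and $\gamma$. Put $\bar p=\min\{p,2\}$.

\begin{thm}\label{thm:fixed}
If $\gamma>2^p$, then $K_{\rm fix}(\B)=\Omega(n^{\bar p}/\log n)$ and $K_{\rm fix}(\B)=O(n^{\bar p})$.
\end{thm}

For the lower bound we express the cycle rank as a divergence and integrate by parts. This device comes from the computation of degrees of freedom in statistics \cite{Stein,MW}.

\begin{lem}[Cycle Rank as a Divergence]\label{lem:div}
Fix $\mu,\nu$, and write $X=\F_{\mu,\nu}(C)$ and $S_e=\gamma X_e^{p-1}$ for each cell $e$. For almost every $C$ there are potentials whose tight graph is $G=\operatorname{supp}X$, the map $S$ is smooth near $C$, and
\[
\beta(G)=-\sum_e\frac{\partial S_e}{\partial C_e}.
\]
\end{lem}
\begin{proof}
For a cell $e$, consider the costs for which $X_e=0$ but every decrease of $C_e$ makes $X_e$ positive. By Lemma~\ref{lem:kkt}, this Borel set meets each line in the direction of $C_e$ at most once, so it is null. Take $C$ outside these finitely many null sets. If $X_e=0$, then $X_e$ remains zero after some decrease of $C_e$. Potentials for the decreased cost also satisfy \eqref{eq:kkt} for $C$, now with $\sigma_e<0$. Averaging these potentials over the zero cells, if there are any, makes every slack outside $G$ negative.

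Let $P$ be the orthogonal projection of $\R^G$ onto $U_G$. Two matrices supported on $G$ have the same marginals exactly when $P$ annihilates their difference. For $C'$ near $C$, consider the equation
\[
P\Bigl[g^{-1}\bigl((z-C'|_G)/\gamma\bigr)-X|_G\Bigr]=0,\qquad z\in U_G,
\]
where $g^{-1}$ acts entrywise. At $C'=C$ it has the solution $z=(u\oplus v)|_G$. Its derivative in $z$ there is $PW|_{U_G}$ for a positive diagonal matrix $W$, and this is invertible. The implicit function theorem gives a smooth solution $z(C')$. Lift it to potentials depending continuously on $C'$. All slacks keep their signs, so Lemma~\ref{lem:kkt} gives $S=z-C'$ on $G$ and $S=0$ off $G$.

The derivative of $z$ with respect to $C'|_G$ at $C$ is $(PW|_{U_G})^{-1}PW$. This is a projection onto $U_G$, so its trace is $\dim U_G$. Therefore $-\sum_e\partial S_e/\partial C_e=|G|-\dim U_G=\beta(G)$.
\end{proof}

\begin{lem}[Expected Cycle Rank]\label{lem:expected}
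Let the entries of $C$ be independent with density $f(x)=\lambda e^{\lambda x}/(e^\lambda-1)$ on $[0,1]$, where $\lambda=3\log n$. Then $\E\,\beta(\operatorname{supp}\F_{\mu,\nu}(C))=O(n^{2-\bar p}\log n)$, uniformly in $\mu$ and $\nu$.
\end{lem}
\begin{proof}
Fix all entries but $C_e$. The function $S_e$ is continuous and nonincreasing in $C_e$, with values in $[0,\gamma]$. Since $f'=\lambda f$,
\[
\int_0^1(-S_e')f\,dx\le\int_0^1f\,d(-S_e)\le\gamma f(0)+\lambda\int_0^1S_ef\,dx .
\]
Integrate over the other entries and sum over $e$. Lemma~\ref{lem:div} and the bound $n^2f(0)\le\lambda$ give
\begin{equation}\label{eq:stein}
\E\beta\le\gamma\lambda\Bigl(1+\E\sum_eX_e^{p-1}\Bigr).
\end{equation}
If $p\ge2$, the sum is at most $1$. If $p<2$, concavity and $|G|\le2n+\beta$ give
\[
\sum_eX_e^{p-1}\le(2n+\beta)^{2-p}\le(2n)^{2-p}+(2n)^{1-p}\beta .
\]
For large $n$ we have $\gamma\lambda(2n)^{1-p}\le1/2$, so the last term can be absorbed into the left side of \eqref{eq:stein}.
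\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Lower bound.} Suppose a design of length $K$ identifies every cost in $\B$. Draw $C$ as in Lemma~\ref{lem:expected}. Almost surely $C$ is interior to $\B$, and the supports $G_1,\dots,G_K$ of its plans are tight graphs. The matrices $D$ with $D|_{G_k}\in U_{G_k}$ for all $k$ form a space of codimension at most $\sum_k\beta(G_k)$. By Lemma~\ref{lem:invisible}, identification forces this space to consist of shifts $a\oplus b$. Hence $\sum_k\beta(G_k)\ge(n-1)^2$ almost surely. Taking expectations and applying Lemma~\ref{lem:expected} gives $K=\Omega(n^{\bar p}/\log n)$.

\emph{Upper bound.} The assumption on $\gamma$ says that $w_2>2$. As in the proof of Theorem~\ref{thm:upper}, a probe of $\{1,j\}$ then splits both columns. Thus $(n-1)^2$ fixed probes identify $C$, which settles the case $p\ge2$.

Let $p<2$ and fix $i\ne1$. Take $\nu_1=1/2$, $\nu_j=1/(2n-2)$ for $j\ne1$, and $\mu=te_i+(1-t)e_1$. By Lemma~\ref{lem:two}, each $X_{ij}$ is a nondecreasing function $x_j(\theta)$ of $\theta$, and this function does not depend on $t$. The potentials of the observed plan satisfy
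\[
t=\tau(\theta):=\sum_jx_j(\theta).
\]
Put $\eta=\min\{w_{2n},(w_2-2)/2\}$ and fix $j\ne1$. If $|\theta-d_j|<\eta$, then column $j$ is split. So is column $1$, because $|\theta-d_1|\le1+w_2/2<w_2$.

On the range $|\theta-d_1|\le1+w_2/2$ we have $\theta-d_1=\gamma g(x_1)-\gamma g(1/2-x_1)$, and $x_1$ stays in a compact subinterval of $(0,1/2)$ depending only on $p,\gamma$. Therefore $x_1'(\theta)\ge c_0$ on this range, for some $c_0=c_0(p,\gamma)>0$. It follows that
\[
\tau(d_j+\eta)-\tau(d_j-\eta)\ge2c_0\eta .
\]
Let $t$ range over $\{0,1/N,\dots,1\}$ with $N=\lceil1/(c_0\eta)\rceil$. One of these values lies strictly between $\tau(d_j-\eta)$ and $\tau(d_j+\eta)$. By monotonicity its plan has $|\theta-d_j|<\eta$, so it reveals $d_j-d_1$ through \eqref{eq:read}. The same grid works for every $j$ and every $C\in\B$. Since $N=O(n^{p-1})$, repeating it for all $i$ uses $O(n^p)$ plans.
\end{proof}

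\section{Conclusion and Future Work}\label{sec:conclusion}

A sparse plan constrains the cost locally only along cycles, and its unit mass limits how much of the cost those cycles can reach. For quadratic regularization with fixed $\gamma>2$, this makes the worst-case number of observations $\Theta(n^{3/2})$ for general, symmetric and metric costs alike. The entropy needs one plan, and covering all entries takes only $n$.

Several questions remain. The bounds in Theorem~\ref{thm:fixed} differ by a factor $\log n$, and its lower bound is proved for general costs only. For Euclidean distance matrices, Remark~\ref{rmk:ed} leaves a gap between $n^{5/4}$ and $n^{3/2}$. Finally, our results concern exact plans. With sampled plans one would have to balance the number of marginals against the number of samples drawn for each.

\appendix
\section{Proof of Lemma~\ref{lem:kkt}}
\begin{proof}
The objective in \eqref{eq:forward} is strictly convex and $C^1$ on a compact polytope. It therefore has a unique minimizer, and $X$ is that minimizer exactly when it minimizes the linearization at $X$. All plans have mass one, so the linearization may be taken to be $\langle C+\gamma g(X),\cdot\rangle$. By linear programming duality, $X$ minimizes it if and only if there are $u,v$ with $u_i+v_j\le C_{ij}+\gamma g(X_{ij})$ for all $i,j$, with equality whenever $X_{ij}>0$. Since $g(0)=0$ and $g>0$ on $(0,1]$, this is \eqref{eq:kkt}.

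Continuity follows from compactness and uniqueness. If $X,X'$ are the plans for $C,C'$, adding the two inequalities that express their optimality gives $\langle C-C',X-X'\rangle\le0$. Applying this to costs that differ in one entry proves monotonicity.
\end{proof}

\end{document}
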